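# Minimax Limits for Adjusted Effects over Varying Subsets of High-Dimensional Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** IDA-type methods, including the MIDA estimator of Chakrabortty, Nandy and Li, regress a response on one variable of interest together with each member of a collection of adjustment sets. The theory of MIDA rests on a uniform least squares bound of order $\sqrt{(q+\log L)/n}$ for $L$ sets of size at most $q$. We study how far this bound can be improved, for sub-Gaussian data with $q+\log L$ at most a small multiple of $n$. For whole coefficient vectors it is minimax optimal for every collection. For the single coefficient of interest, the rate depends on the VC dimension $V$ of the collection. It also depends on a bound $\kappa\ge2$ on the ratio of the largest eigenvalue of the full covariance matrix to the smallest eigenvalue in any of the regressions. Suppose that $q\le\sqrt n$. For bounded $\kappa$, the minimax rate is $\sqrt{V/n}+(\log L)/n$ for every collection. For arbitrary $\kappa$, the worst-case minimax rate over collections with parameters at most $(V,q,L)$ is
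$$\sqrt{\frac{\min\{\log L,\ q\log(1+V\sqrt\kappa/q)\}}{n}}+\frac{\log L}{n},$$
with constants free of $\kappa$. Least squares attains these rates. An example built on a tree shows that a factor $\kappa^{1/4}$ can be unavoidable even when $V=1$. The upper bound comes from an entropy estimate for orthogonal projections, which also bounds post-selection inference constants.

## 1. Introduction

When a causal graph is only partly known, so is the set of covariates for which one should adjust. The IDA method of Maathuis, Kalisch and Bühlmann (2009) responds by fitting one regression for each possible parent set and reporting all the resulting effects. Chakrabortty, Nandy and Li (2018), henceforth CNL, extend this approach to mediation analysis. Their MIDA estimator averages the possible effects of a mediator on the response and multiplies the average by the effect of the treatment on the mediator.

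The analysis of such methods requires control of many regressions at once. CNL's Theorem 5.1 covers an arbitrary collection of $L$ covariate sets of size at most $q$. With $r_n=q+\log L$, it bounds the Euclidean errors of the least squares vectors by $O_{\mathbb P}(\sqrt{r_n/n})$ and the remainders in their linear expansions by $O_{\mathbb P}(r_n/n)$. Related uniform bounds appear in van de Geer (2014). Kuchibhotla et al. (2023) obtain the rate $\sqrt{q\log(ed/q)/n}$ for all sets of size at most $q$ among $d$ covariates. CNL stress that their own bound adapts to the cardinality of the collection.

This raises two questions. Is cardinality the right measure of a collection? And can one do better by exploiting the fact that IDA and MIDA retain only one coefficient from each regression?

The closest work on the second question concerns the post-selection inference (PoSI) constant of Berk et al. (2013), for a fixed design and Gaussian noise. Those authors give an equicorrelated design for which the constant is of order $\sqrt d$. For all models of size at most $q$ and a design with restricted isometry constant $\delta\le1/2$, Bachoc, Blanchard and Neuvial (2018) prove a bound of order $\sqrt{\log d}+\delta\sqrt{q\log(ed/q)}$, and they show that it is sharp in a range where $\delta$ decays polynomially in $d$. Their upper bound counts models, and the lower bounds in both papers concern least squares statistics. We know of no earlier minimax result for an arbitrary collection, and of no sharp result on the dependence on the condition number.

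**Our contributions.** We work under the sub-Gaussian and eigenvalue conditions of Assumption 2.1, with $n$ at least a large multiple of $r_n$.

* For whole coefficient vectors, the rate of CNL is minimax optimal for *every* collection (Theorem 5.1).
* For one coefficient, with bounded $\kappa$ and $q\le\sqrt{nV}$, the minimax rate of *every* collection is $\sqrt{V/n}+(\log L)/n$ (Theorem 5.1). Thus the VC dimension governs the first order term, and the cardinality enters only at second order.
* For $q\le\sqrt n$, we determine the worst-case minimax rate jointly in $V$, $q$, $L$ and $\kappa$, without a logarithmic gap (Theorem 5.2). The lower bound comes from an explicit Gaussian example on a forest.

The main technical step is an entropy bound for the projections of a vector onto the spans of varying subsets of a dictionary (Theorem 3.1). It involves neither the number of covariates nor the number of subsets.

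*Organization.* Section 2 describes the setting. Section 3 states the entropy bound, and Section 4 applies it to least squares. Section 5 gives the lower bounds. Section 6 treats sparse adjustment sets, MIDA with an arbitrary estimated graph, and PoSI constants. Section 7 is a discussion. Proofs are in Appendix A and standard tools are in Appendix B.

## 2. Preliminaries

### 2.1. Collections of Adjustment Sets

Let $\mathcal S$ be a collection of at least two subsets of $[d]=\{1,\dots,d\}$. A set $I$ is *shattered* if every subset of $I$ equals $S\cap I$ for some $S\in\mathcal S$. We write
$$L=|\mathcal S|,\qquad q=\max_{S\in\mathcal S}|S|,\qquad V=\max\{|I|:\ I\text{ is shattered}\}.$$
The number $V$ is the Vapnik–Chervonenkis (VC) dimension, and $1\le V\le\min(q,\log_2L)$. For $\kappa\ge1$ define
$$\Gamma=\Gamma(V,q,\kappa):=q\log\Big(1+\frac{V\sqrt\kappa}{q}\Big).$$
This function is nondecreasing in each argument, and
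$$V\log(1+\sqrt\kappa)\ \le\ \Gamma\ \le\ \min\{V\sqrt\kappa,\ q\log(1+\sqrt\kappa)\}.\tag{2.1}$$

### 2.2. Problem Setup

We observe $n$ independent copies of $Z=(Y,X_0,X_1,\dots,X_d)$. Let $\Sigma$ be the covariance matrix of $(X_0,\dots,X_d)$, and put $S^+=S\cup\{0\}$. Let $\beta_S$ be the vector of slopes in the best affine predictor of $Y$ from $X_{S^+}$. The *adjusted effect* $\theta_S$ is the entry of $\beta_S$ that belongs to $X_0$. The ordinary least squares (OLS) estimators, fitted with an intercept, are $\hat\beta_S$ and $\hat\theta_S$. No linear model is assumed. Fix a constant $K\ge2$.

**Assumption 2.1.**

(i) $\operatorname{Var}(Y)\le1$, and $\|v^T(Z-\mathbb EZ)\|_{\psi_2}\le K\operatorname{Var}(v^TZ)^{1/2}$ for every $v$, where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

(ii) $\lambda_{\min}(\Sigma_{S^+S^+})\ge1$ for every $S\in\mathcal S$, and $\lambda_{\max}(\Sigma)\le\kappa$.

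The two bounds equal to 1 fix the units of measurement. The tail condition holds for Gaussian data. With a suitable $K$, it also holds in linear structural equation models whose standardized errors are independent and uniformly sub-Gaussian. CNL's Theorem 5.1 imposes tail and eigenvalue conditions on each regression separately, whereas our tail condition and upper eigenvalue bound are global. Remark 5.2 shows that their rate cannot be improved without some condition of this kind.

The *minimax risk* $\mathcal R_n(\mathcal S,\kappa)$ is the infimum of all $r$ for which some estimator $(\tilde\theta_S)_{S\in\mathcal S}$ satisfies
$$\mathbb P\Big(\max_{S\in\mathcal S}|\tilde\theta_S-\theta_S|>r\Big)\le\frac15$$
under every law obeying Assumption 2.1. We define $\mathcal R_n^{\rm vec}(\mathcal S,\kappa)$ in the same way, with the loss $\max_S\|\tilde\beta_S-\beta_S\|$.

### 2.3. Notation and a Geometric Representation

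We use $\|\cdot\|$ for Euclidean and operator norms, and $N(\mathcal T,\varepsilon)$ for the number of balls of radius $\varepsilon$ needed to cover $\mathcal T$. The positive constants $c,C,C_0$, and those implicit in $\asymp$, depend at most on $K$. In particular, they never depend on $\kappa$.

After whitening, we can write
$$X_i-\mathbb EX_i=\langle a_i,\xi\rangle,\qquad Y-\mathbb EY=\langle y,\xi\rangle,$$
where $\xi$ is centered, has identity covariance, and satisfies $\|\langle v,\xi\rangle\|_{\psi_2}\le K\|v\|$. The Gram matrix of $a_0,\dots,a_d$ is $\Sigma$, and $\|y\|\le1$. Let $P_I$ be the orthogonal projection onto $\operatorname{span}\{a_i:i\in I\}$.

The *dual vector* $x_S$ is the shortest vector satisfying
$$\langle x_S,a_0\rangle=1,\qquad\langle x_S,a_i\rangle=0\quad(i\in S).\tag{2.2}$$
It lies in the range of $P_{S^+}$, and
$$\theta_S=\langle x_S,y\rangle,\qquad\|x_S\|^2=(\Sigma_{S^+S^+}^{-1})_{00}\in[1/\kappa,1].$$
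Put $u_S=x_S/\|x_S\|$ and $y_S=y-P_{S^+}y$. The influence function of $\hat\theta_S$ is $\psi_S=\langle x_S,\xi\rangle\langle y_S,\xi\rangle$.

## 3. Entropy of Projections over Varying Subsets

The results of this section are deterministic.

**Theorem 3.1** (Entropy of projections). *Let $a_1,\dots,a_d$ be vectors in a Euclidean space, with Gram matrix $G$. Suppose that $G\preceq\kappa I$ and that $G_{SS}\succeq I$ for all $S\in\mathcal S$. Then, for $\|y\|\le1$ and $0<\varepsilon\le1$,*
$$\log N\big(\{P_Sy:S\in\mathcal S\},\varepsilon\big)\ \le\ Cq\log\Big(1+\frac{V\sqrt\kappa}{q\,\varepsilon}\Big)\ \le\ \frac{C\Gamma}{\varepsilon}.$$

**Corollary 3.1.** *Under Assumption 2.1(ii), and with $\|y\|\le1$, both $\{u_S:S\in\mathcal S\}$ and $\{y_S:S\in\mathcal S\}$ satisfy $\log N(\cdot,\varepsilon)\le C\Gamma/\varepsilon$ for $0<\varepsilon\le1$.*

**Remark 3.1** (Origin of the argument). We approximate $P_Sy$ by running a recursion for $m\asymp\sqrt\kappa/\varepsilon$ steps, each a product of two reflections. This device comes from quantum algorithms (Szegedy, 2004; Reichardt, 2011). Each step depends on $S$ only through sign changes, so it can be described to relative accuracy $\eta$ with $O(V\log(1/\eta))$ bits.

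Adding up the errors, as in the hybrid argument of Bennett et al. (1997), gives an entropy of order $Vm\log m$. This is too large by a logarithm. An analogous loss for quantum ordered search was removed by Ambainis (1999). We remove it for all VC classes by a recursion over time scales, in which earlier errors are corrected in parallel with later steps and share their description cost. The extra coordinate used to prove Corollary 3.1 follows an idea of Dalzell (2024).

## 4. Uniform Bounds for Least Squares

**Theorem 4.1** (Uniform expansion of the adjusted effects). *Suppose that Assumption 2.1 holds, $z\ge1$, and $n\ge C(q+\log L+z)$. With probability at least $1-e^{-z}$,*
$$\max_{S\in\mathcal S}\|\hat\beta_S-\beta_S\|\le C\sqrt{\frac{q+\log L+z}{n}},\tag{4.1}$$
$$\max_{S\in\mathcal S}\Big|\hat\theta_S-\theta_S-\frac1n\sum_{i=1}^n\psi_S(Z_i)\Big|\le C\,\frac{q+\log L+z}{n},\tag{4.2}$$
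$$\max_{S\in\mathcal S}\Big|\frac1n\sum_{i=1}^n\psi_S(Z_i)\Big|\le C\sqrt{\frac{\min(\Gamma,\log L)+z}{n}}.\tag{4.3}$$

The rates in (4.1) and (4.2) are those of CNL. We include their short proof because we need constants free of $\kappa$. The new statement is (4.3), in which $\min(\Gamma,\log L)$ replaces $q+\log L$.

## 5. Minimax Lower Bounds

All lower bounds below use Gaussian laws with $I\preceq\Sigma\preceq\kappa I$ and $\operatorname{Var}(Y\mid X_0,\dots,X_d)=1/2$. They therefore also hold in this smaller model, in which every regression is correctly specified.

### 5.1. Rates for Every Collection

**Theorem 5.1.** *Let $\mathcal S$ be any collection, let $\kappa\ge2$, and suppose that $n\ge C_0(q+\log L)$ for a sufficiently large $C_0$.*

*(i) $\mathcal R_n^{\rm vec}(\mathcal S,\kappa)\asymp\sqrt{(q+\log L)/n}$.*

*(ii) $\mathcal R_n(\mathcal S,\kappa)\ge c\sqrt{V/n}$. If $\log L\ge8q$, then also $\mathcal R_n(\mathcal S,\kappa)\ge c(\log L)/n$.*

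*(iii) If $q\le\sqrt{nV}$, then*
$$c\Big(\sqrt{\frac Vn}+\frac{\log L}{n}\Big)\ \le\ \mathcal R_n(\mathcal S,\kappa)\ \le\ C\Big(\kappa^{1/4}\sqrt{\frac Vn}+\frac{\log L}{n}\Big).$$

*OLS attains the upper bounds in (i) and (iii).*

The table compares the two rates under these conditions, for bounded $\kappa$, $q\le\sqrt n$ and $d\ge2q$.

| Collection | Whole vector (the rate of CNL) | Adjusted effect |
|---|---|---|
| Intervals in $[d]$ of length at most $q$ | $\sqrt{(q+\log d)/n}$ | $n^{-1/2}+(\log d)/n$ |
| All subsets of $[d]$ of size at most $q$ | $\sqrt{q\log(d/q)/n}$ | $\sqrt{q/n}+q\log(d/q)/n$ |
| Root-to-leaf paths in a binary tree of depth $q$ | $\sqrt{q/n}$ | $n^{-1/2}$ |

**Remark 5.1** (The remainder). In the setting of Theorem 5.1, suppose that $\log L\ge\max(8q,C\sqrt{n\Gamma})$ with $C$ large. Combine part (ii) with (4.3) for $z=3$. For any estimator, there is then a law under which its remainder in (4.2) exceeds $c(\log L)/n$ with probability at least $1/10$. In this range, no bias correction improves the order $r_n/n$ found by CNL.

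### 5.2. The Dependence on the Condition Number

Well separated dual vectors make the problem hard for every estimator.

**Lemma 5.1.** *Suppose that $I\preceq\Sigma\preceq\kappa I$, and that $M$ members of $\mathcal S$, where $2\le M\le e^n$, have dual vectors at pairwise distance at least $\gamma$. Then $\mathcal R_n(\mathcal S,\kappa)\ge c\gamma^2\sqrt{(\log M)/n}$.*

**Example 1** (A forest of covariates). Take integers $V,T\ge1$ and $b\ge2$, and take $V$ disjoint complete $b$-ary trees of depth $T$. The covariates are indexed by the non-root vertices. An adjustment set consists of one root-to-leaf path from each tree, with the roots omitted. Let $\Lambda=12T$ and $\rho=(VT)^{-1/2}$. With independent standard normal variables $\zeta_v,\zeta_v'$, define
$$X_0=\zeta_0+\zeta_0',\qquad X_v=\begin{cases}\Lambda(\zeta_v-\rho\,\zeta_0)+\zeta_v'&\text{if $v$ has depth 1},\\ \Lambda(\zeta_v-\zeta_{\operatorname{parent}(v)})+\zeta_v'&\text{otherwise.}\end{cases}$$

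**Proposition 5.1.** *In Example 1, the sets have size $VT$, the collection has VC dimension at most $V$, and $I\preceq\Sigma\preceq578\,T^2b\,I$. All dual vectors have the same length, and at least $b^{VT/16}$ of them are at pairwise distance at least $1/24$.*

Each dual vector spreads a constant share of its mass along its paths. It thus records about $VT\log b$ bits of information about $S$, while the condition number is only $O(T^2b)$. Optimizing $T$ and $b$ matches Theorem 4.1.

**Theorem 5.2** (Sharp worst-case rate). *Let $1\le V\le q$ and $L\ge2$ be integers, and let $\kappa\ge2$. Suppose that $q\le\sqrt n$ and $n\ge C_0(q+\log L)$. Then*
$$\sup_{\mathcal S}\mathcal R_n(\mathcal S,\kappa)\ \asymp\ \sqrt{\frac{\min\{\log L,\ q\log(1+V\sqrt\kappa/q)\}}{n}}+\frac{\log L}{n}.$$
*The supremum is over all $d$ and all collections of at most $L$ subsets of $[d]$, each of size at most $q$, with VC dimension at most $V$. OLS attains the upper bound.*

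Until it reaches the ceiling $\sqrt{(\log L)/n}$, the first term is of order $\kappa^{1/4}\sqrt{V/n}$ for $\kappa\le(q/V)^2$. For larger $\kappa$ it is of order $\sqrt{q\log(2\kappa V^2/q^2)/n}$.

**Remark 5.2** (Conditions on each regression alone are not enough). Take $T=1$ in Example 1, so that $q=V$ and $L=b^V$. The variance formula (A.2) shows that every $\Sigma_{S^+S^+}$ has eigenvalues in $[1,290]$, whatever the value of $b$. The laws used to prove Lemma 5.1 then satisfy CNL's Assumption 5.1 with absolute constants. For $\log L\le n$, they give a lower bound of order $\sqrt{V\log b/n}\asymp\sqrt{r_n/n}$. Under that assumption alone, the rate of CNL therefore cannot be improved in general, even for one coefficient.

## 6. Applications

### 6.1. Sparse Adjustment Sets and MIDA

For the collection of all small sets, the rate can be determined for every $\kappa$.

**Corollary 6.1.** *Let $\mathcal S$ consist of all subsets of $[d]$ of size at most $q$. If $d\ge2q$, $\kappa\ge2$ and $n\ge Cq\log(d/q)$, then*
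$$\mathcal R_n(\mathcal S,\kappa)\asymp\sqrt{\frac{q\log\min(\kappa,d/q)}{n}}+\frac{q\log(d/q)}{n}.$$

We now use the notation of CNL. The variables $X_1,\dots,X_{t-1}$ are confounders, $X_t$ is the treatment, $X_{t+1},\dots,X_{p-1}$ are mediators, and $X_p$ is the response. The index $t$ is fixed. For a completed partially directed acyclic graph (CPDAG) $\mathcal C$ on the mediators, define $\eta_j(\mathcal C)$ as the product of two factors:

* the coefficient of $X_t$ in the regression of $X_j$ on $X_1,\dots,X_t$;
* the average, over the graphs represented by $\mathcal C$, of the coefficient of $X_j$ in the regression of $X_p$ on $X_j$, its parents and $X_1,\dots,X_t$.

The MIDA estimator $\hat\eta_j(\mathcal C)$ uses the OLS coefficients instead. Let $\Sigma^\dagger$ be the covariance matrix of the residuals of the mediators after population regression on $X_1,\dots,X_t$.

**Corollary 6.2** (MIDA with an arbitrary estimated graph). *Fix a mediator $j$, and let $q\ge1$, $\kappa\ge2$ and $q\log p=o(n)$. Suppose that:*

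* *$(X_1,\dots,X_p)$ satisfies Assumption 2.1(i) with $Y=X_p$, and $\operatorname{Var}(X_j)=O(1)$;*
* *$\operatorname{Cov}(X_1,\dots,X_t)$ has eigenvalues in $[1,\kappa]$;*
* *$\lambda_{\max}(\Sigma^\dagger)\le\kappa$, and every principal submatrix of $\Sigma^\dagger$ of order at most $q+1$ has eigenvalues at least 1.*

*Then, for any data-dependent CPDAG $\hat{\mathcal C}$ in which $X_j$ has at most $q$ neighbors,*
$$\hat\eta_j(\hat{\mathcal C})-\eta_j(\hat{\mathcal C})=O_{\mathbb P}\Big(\sqrt{\frac{q\log\kappa}{n}}+\frac{q\log p}{n}\Big).$$

For bounded $q$ and $\kappa$, the error is $O_{\mathbb P}(n^{-1/2})$ whenever $\log p=O(\sqrt n)$. A bound based on cardinality gives $\sqrt{(\log p)/n}$. The target $\eta_j(\hat{\mathcal C})$ depends on the selected graph, and it coincides with the target of CNL when that graph is correct.

### 6.2. Post-Selection Inference Constants

Now let the $a_i$ be the columns of a fixed design matrix, and let $g$ be a standard Gaussian vector. With Gaussian noise of known variance, the centered and standardized estimate of the coefficient of $a_0$ in model $S^+$ is $\langle u_S,g\rangle$. Following Bachoc, Blanchard and Neuvial (2018), we measure the PoSI constant by the expected maximum of such statistics.

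**Corollary 6.3.** *(i) If the Gram matrix satisfies Assumption 2.1(ii), then*
$$\mathbb E\max_{S\in\mathcal S}|\langle u_S,g\rangle|\le C\sqrt{\min(\Gamma,\log L)}.$$
*For all $V\le q$, $L\ge2$ and $\kappa\ge34^2$, this order is attained by some design and some collection with parameters at most $(V,q,L)$.*

*(ii) Under the assumptions of Theorem 3.1, the expected maximum absolute statistic over all models $S\in\mathcal S$ and all coefficients in each model is at most $\sqrt{2\log d}+C\sqrt\Gamma$.*

For models of size at most $q$ and bounded $\kappa$, part (ii) is of order $\sqrt{\log d}+\sqrt q$, in place of $\sqrt{q\log(ed/q)}$. It does not require near orthogonality. It does require a bound on the largest eigenvalue, so it complements the restricted isometry bound quoted in Section 1.

## 7. Discussion

The size and cardinality of a collection determine the minimax rate for estimating all of its regression vectors. IDA-type methods retain one coefficient per regression. Under the conditions of Section 5, the first order difficulty of this smaller problem is governed by the VC dimension and the conditioning, and least squares attains the rates without knowing either.

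Two questions remain open. First, Theorem 5.2 is a worst case over collections. For a given collection and growing $\kappa$, our general bounds need not match, although they do match in Corollary 6.1. Second, when $q$ is much larger than $\sqrt{nV}$, the term $q/n$ in (4.2) can dominate, and we have not determined the minimax rate in that case.

## Appendix A. Proofs of All Results

### A.1. Proof of Theorem 3.1

We construct a decision tree with few leaves that outputs an approximation to $P_Sy$.

A *scheme* is a finite decision tree that is run on an unknown $S\in\mathcal S$. Each leaf carries an output. Each internal node is of one of two types:

* a *query* asks whether a specified index belongs to $S$;
* a *hint* reveals the value at $S$ of a specified map $\mathcal S\to\{1,\dots,k\}$, at the price $\log k$.

A scheme has *cost* $(Q,A)$ if, for each $S\in\mathcal S$, it makes at most $Q$ queries and pays at most $A$ for hints. When schemes are run in succession, each may depend on the earlier outputs, and the costs add.

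**Lemma A.1.** *As $S$ ranges over $\mathcal S$, a scheme of cost $(Q,A)$ has at most $\exp\{A+3q\log(1+Q/q)\}$ distinct outputs.*

*Proof.* We may assume that no query is repeated, so each run receives at most $q$ positive answers. Walk down the tree at random, choosing uniformly at hints and answering "yes" to queries with probability $\pi$.

If $Q\ge q$, take $\pi=q/(q+Q)$. Every leaf reached by some $S$ then has probability at least
$$e^{-A}\pi^q(1-\pi)^Q\ge\exp\{-A-q\log(1+Q/q)-q\},$$
and $q\le2q\log(1+Q/q)$. If $Q<q$, take $\pi=1/2$. The probability is then at least $e^{-A}2^{-Q}$, and $Q\log2\le q\log(1+Q/q)$ by concavity. The claim follows because the leaf probabilities sum to one. ∎

Call a vector-valued map $f$ on $\mathcal S$ *$\sigma$-local* if some probability measure $\mu$ on $[d]$ satisfies
$$\|f(S)-f(S')\|^2\le\sigma^2\mu(S\triangle S')\qquad(S,S'\in\mathcal S).$$

**Lemma A.2.** *Let $f$ be $\sigma$-local and let $0<\eta\le1/2$. Then $f(S)$ can be approximated within $\eta\sigma$ by a scheme of cost $(CV\eta^{-4},0)$, and also by a scheme of cost $(0,CV\log(1/\eta))$.*

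*Proof.* By Lemma B.1(i), the class of symmetric differences has at most $(10e)^{2V}<2^{10V}$ traces on any $10V$ points. Its VC dimension is therefore less than $10V$. Lemma B.1(ii) gives a set $I$ with $|I|\le CV\eta^{-4}$ such that $S\cap I=S'\cap I$ implies $\mu(S\triangle S')\le\eta^2$.

It suffices to learn $S\cap I$ and to output $f(S')$ for a fixed representative $S'$ with that trace. This can be done with $|I|$ queries. By Lemma B.1(i), it can also be done with one hint taking at most $(C\eta^{-4})^V$ values. ∎

Call a family $(U_S)_{S\in\mathcal S}$ of linear maps of a Euclidean space $H$ into itself *admissible* if $\|U_S\|\le1$ and $S\mapsto U_Sx$ is $2\|x\|$-local for each $x\in H$. A direct sum of admissible families is admissible: one mixes the measures with weights proportional to the squared norms of the components.

For such a family, define $\mathcal D_S$ on $H^m$ by
$$(\mathcal D_Sx)_1=x_1,\qquad(\mathcal D_Sx)_t=x_t-U_Sx_{t-1}\quad(2\le t\le m).$$
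The operator $I-\mathcal D_S$ is a contraction whose $m$th power vanishes, so $\|\mathcal D_S^{-1}\|\le m$. By the same mixing of measures, $S\mapsto\mathcal D_Sx$ is $2\|x\|$-local.

We say that $(m,\delta)$ is *solvable at cost* $(Q,A)$ if, for every $H$, every admissible family and every $v\in H^m$, some scheme of that cost outputs an $x$ with
$$\|v-\mathcal D_Sx\|\le\delta\|v\|.$$
Solvability passes to smaller $m$, by padding $v$ with zeros and truncating $x$.

**Lemma A.3.** *For $0<\delta\le1$, the pair $(m,\delta)$ is solvable at cost $(CVm^5\delta^{-4},0)$.*

*Proof.* Put $\eta=\delta/(4m)$ and $x_1=v_1$. Given $x_{t-1}$, use the queries of Lemma A.2 to approximate $U_Sx_{t-1}$ within $2\eta\|x_{t-1}\|$, and add $v_t$ to obtain $x_t$. The residual $e=v-\mathcal D_Sx$ satisfies
$$\|e\|\le2\eta\|x\|\le2\eta m(\|v\|+\|e\|)=\tfrac\delta2(\|v\|+\|e\|).$$
Hence $\|e\|\le\delta\|v\|$. ∎

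The next lemma is the key step. It lengthens the recursion and squares the error. When $\delta$ is small enough and $B$ is large, the number $J$ of rounds is only slightly larger than $B$.

**Lemma A.4.** *Suppose that $(m,\delta)$ is solvable at cost $(Q,A)$, with $\delta\le1/6$. Put $\lambda=\delta/(2m)$. Let $B$ and $J$ be positive integers with $(3\delta)^J\le\lambda^B\delta^2/2$. Then $(Bm,\delta^2)$ is solvable at cost*
$$\big(JQ,\ J\{A+CVB\log(1/\lambda)\}\big).$$

*Proof.* Split each $x\in H^{Bm}$ into consecutive blocks $x^1,\dots,x^B\in H^m$, and define
$$|x|^2=\sum_{k=1}^B\lambda^{2k}\|x^k\|^2,\qquad\text{so that}\qquad\lambda^B\|x\|\le|x|\le\|x\|.$$
Write the operator of length $Bm$ as $\mathcal D_S=\mathcal D_S^0-F_S$, where $\mathcal D_S^0$ is its block diagonal part. The map $F_S$ applies $U_S$ to the last entry of each block and places the result in the first entry of the next block. Hence
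$$|F_Sx|\le\lambda|x|,\qquad|(\mathcal D_S^0)^{-1}x|\le m|x|.$$
Identify $(H^m)^B$ with $(H^B)^m$. Then $\mathcal D_S^0$ is the operator of length $m$ associated with the $B$-fold direct sum of $(U_S)$, and it commutes with rescaling the blocks. All blocks can therefore be solved together, in the norm $|\cdot|$, at the single cost $(Q,A)$.

We describe one *round*. It starts from a vector $r$ that is determined by the answers received so far. First, at cost $(Q,A)$, find $x$ with $|r-\mathcal D_S^0x|\le\delta|r|$. Then $|x|\le2m|r|$, and
$$|r-\mathcal D_Sx|\le\delta|r|+2m\lambda|r|=2\delta|r|.$$

Next, with this $x$ fixed, apply the hint of Lemma A.2 to the map $S\mapsto r-\mathcal D_Sx$, taking $\eta=\delta^2\lambda^B/(16m)$. Since $\eta\ge\lambda^{B+3}$, the price is at most $CVB\log(1/\lambda)$. We obtain a known vector $r'$ such that $e=r-\mathcal D_Sx-r'$ satisfies
$$\|e\|\le2\eta\|x\|\le4m\eta\lambda^{-B}|r|=\tfrac14\delta^2|r|.$$
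In particular, $|r'|\le3\delta|r|$.

Start from $r=v$ and run $J$ rounds, passing $r'$ to the next round each time. Output the sum $\bar x$ of the vectors $x$. By telescoping, $v-\mathcal D_S\bar x$ equals the final $r'$ plus the sum of the vectors $e$. Since $3\delta\le1/2$,
$$\|v-\mathcal D_S\bar x\|\le\lambda^{-B}(3\delta)^J\|v\|+\tfrac14\delta^2\sum_{j\ge0}(3\delta)^j\|v\|\le\delta^2\|v\|.\qquad∎$$

**Lemma A.5.** *For all integers $m\ge1$ and $m_1\ge2$, the pair $(m,m^{-2})$ is solvable at cost*
$$\big(CVm\,m_1^{21},\ CVm\,m_1^{-1/2}\big).$$

*Proof.* Define
$$m_{k+1}=2^km_k,\qquad\delta_1=(2m_1)^{-4},\qquad\delta_{k+1}=\delta_k^2,\qquad\ell_k=\log(1/\delta_k).$$
Thus $m_k=2^{k(k-1)/2}m_1$ and $\ell_k=2^{k-1}\ell_1$. Since $\ell_1\ge8\log2$,
$$\frac{\log(2m_k)}{\ell_k}\le\frac{1+k(k-1)/4}{2^{k+1}}\le\min\Big(\frac14,\frac{k^2}{2^k}\Big).$$
In particular, $\delta_k\le(2m_k)^{-4}$. In Lemma A.4 applied to $(m_k,\delta_k)$, we may take
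$$J=\Big\lceil\frac{B\{\ell_k+\log(2m_k)\}+2\ell_k+\log2}{\ell_k-\log3}\Big\rceil\le B(1+Ck^22^{-k})+C.\tag{A.1}$$

Lemma A.3 solves $(m_1,\delta_1)$ with $Q_1\le CVm_1^{21}$ and $A_1=0$. Repeated use of Lemma A.4, with $B=2^k$ at step $k$, solves $(m_k,\delta_k)$ at costs $(Q_k,A_k)$ satisfying
$$\frac{Q_{k+1}}{m_{k+1}}\le(1+Ck^22^{-k})\frac{Q_k}{m_k},\qquad\frac{A_{k+1}}{m_{k+1}}\le(1+Ck^22^{-k})\Big(\frac{A_k}{m_k}+CV\frac{2^k\ell_k}{m_k}\Big).$$
The product of the factors $1+Ck^22^{-k}$ converges. Moreover,
$$\sum_{k\ge1}\frac{2^k\ell_k}{m_k}=\frac{\ell_1}{m_1}\sum_{k\ge1}2^{2k-1-k(k-1)/2}\le Cm_1^{-1/2}.$$
Therefore $Q_k\le CVm_km_1^{20}$ and $A_k+V2^k\ell_k\le CVm_km_1^{-1/2}$ for all $k$.

If $m\le m_1$, use the scheme for $(m_1,\delta_1)$. Otherwise choose $k$ with $m_k<m\le m_{k+1}$, and apply Lemma A.4 to $(m_k,\delta_k)$ with $B=\lceil m/m_k\rceil\le2^k$. By (A.1), $J\le Cm/m_k$, which gives the stated cost. The accuracy is $\delta_{k+1}\le m^{-2}$. ∎

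*Completion of the proof.* Let $H_0$ be the space containing the $a_i$, and let $\mathbf A:\mathbb R^d\to H_0$ have columns $a_i/\sqrt\kappa$. Since $\|\mathbf A\|\le1$, the map
$$W:H_0\to H:=\mathbb R^d\oplus H_0,\qquad Wv=\big(\mathbf A^Tv,\ (I-\mathbf A\mathbf A^T)^{1/2}v\big)$$
is an isometry. Let $O_S$ change the signs of the coordinates of $\mathbb R^d$ indexed by $S$, and set
$$U_S=(2WW^T-I)O_S.$$
These maps are orthogonal, and $\|U_Sx-U_{S'}x\|^2=4\sum_{i\in S\triangle S'}x(i)^2$, where $x(i)$ is the $i$th coordinate in $\mathbb R^d$. Hence the family is admissible.

Put $\Phi_S=\kappa^{-1}\sum_{i\in S}a_ia_i^T$. Direct multiplication gives
$$W^TU_SW=I-2\Phi_S,\qquad W^T(U_S+U_S^{-1})=2(I-2\Phi_S)W^T.$$
By the three-term recurrence, $W^TU_S^tW$ is the Chebyshev polynomial of degree $t$ evaluated at $I-2\Phi_S$. On an eigenvector of $\Phi_S$ with eigenvalue $\sin^2(\phi/2)$, it acts as multiplication by $\cos(t\phi)$.

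The kernel of $\Phi_S$ is the range of $I-P_S$, and its nonzero eigenvalues lie in $[1/\kappa,1]$. For these eigenvalues, $|\sum_{t=0}^{m-1}\cos(t\phi)|\le1/|\sin(\phi/2)|\le\sqrt\kappa$. Consequently,
$$\Big\|\frac1m\sum_{t=0}^{m-1}W^TU_S^tW-(I-P_S)\Big\|\le\frac{\sqrt\kappa}{m}.$$

Take $m=\lceil2\sqrt\kappa/\varepsilon\rceil$ and $v=(Wy,0,\dots,0)$. The exact solution of $\mathcal D_Sx^*=v$ is $x_t^*=U_S^{t-1}Wy$. Lemma A.5 outputs an $x$ with $\|x-x^*\|\le m\cdot m^{-2}$. Thus $y-m^{-1}\sum_tW^Tx_t$ lies within $(\sqrt\kappa+1)/m\le\varepsilon$ of $P_Sy$.

It remains to count the outputs. Put $s=Vm/q$ and choose $m_1=\lceil(2+s)^2\rceil$. The cost satisfies
$$A\le\frac{Cqs}{2+s}\le Cq\log(1+s),\qquad\frac Qq\le Cs(2+s)^{42}.$$
Treating $s\le1$ and $s>1$ separately shows that $\log(1+Q/q)\le C\log(1+s)$. Lemma A.1 now bounds the logarithm of the number of outputs by $Cq\log(1+s)$. Since $m\le3\sqrt\kappa/\varepsilon$, the first inequality of the theorem follows. The second follows from $\log(1+x/\varepsilon)\le\varepsilon^{-1}\log(1+x)$. ∎

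### A.2. Proof of Corollary 3.1

The collection $\{S^+:S\in\mathcal S\}$ has VC dimension $V$ and sets of size at most $q+1$. Also, $\Gamma(V,q+1,2\kappa)\le\Gamma(V,2q,4\kappa)=2\Gamma$. Theorem 3.1 therefore gives the claim for $y_S$.

For each $S$ there is a power of two $r\in[1,\sqrt\kappa]$ with $1/2\le r\|x_S\|\le1$. Fix $r$, and define $\tilde a_0=(a_0,-r)$ and $\tilde a_i=(a_i,0)$ for $i\ge1$. These vectors and the sets $S^+$ satisfy the assumptions of Theorem 3.1 with $2\kappa$ in place of $\kappa$.

By (2.2), the orthogonal complement of $\{\tilde a_i:i\in S^+\}$ is spanned by $(rx_S,1)$ and by the vectors $(w,0)$ with $P_{S^+}w=0$. The projection of $(0,1)$ onto this complement is
$$\frac{(rx_S,1)}{1+r^2\|x_S\|^2}.$$
For the sets $S$ associated with $r$, the first component is a positive multiple of $u_S$ of length at least $2/5$. Normalization is $5$-Lipschitz on such vectors. Hence these $u_S$ have entropy at most $C\Gamma/\varepsilon$. Taking the union over $r$ adds at most $\log(1+\log_2\sqrt\kappa)$, which is at most $C\Gamma$ by (2.1). ∎

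### A.3. Proof of Theorem 4.1

Let $\bar\xi$ be the sample mean of $\xi$. Put $\tilde\Delta=n^{-1}\sum_i\xi_i\xi_i^T-I$ and $\Delta=\tilde\Delta-\bar\xi\bar\xi^T$. Let $\Pi_S$ project onto the span of $y$ and $\{a_i:i\in S^+\}$. The unit sphere of this space has a $1/4$-net with at most $9^{q+2}$ points. Lemma B.4 and a union bound show that, with probability at least $1-e^{-z}/2$,
$$\max_S\|\Pi_S\tilde\Delta\Pi_S\|\le\delta,\qquad\max_S\|\Pi_S\bar\xi\|\le\delta,\qquad\delta:=C\sqrt{\frac{q+\log L+z}{n}}\le\frac14.$$
On this event $\|\Pi_S\Delta\Pi_S\|\le2\delta$, so all the OLS estimators exist.

Set $h_S=\sum_{i\in S^+}(\hat\beta_{S,i}-\beta_{S,i})a_i$. The normal equations read $P_{S^+}(I+\Delta)(y_S-h_S)=0$, or equivalently
$$h_S=P_{S^+}\Delta y_S-P_{S^+}\Delta h_S.$$
It follows that $\|h_S\|\le4\delta$. This proves (4.1), because $\Sigma_{S^+S^+}\succeq I$. Furthermore, $\hat\theta_S-\theta_S=\langle x_S,h_S\rangle$, so
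$$|\hat\theta_S-\theta_S-x_S^T\tilde\Delta y_S|\le|\langle x_S,\bar\xi\rangle\langle y_S,\bar\xi\rangle|+|x_S^T\Delta h_S|\le9\delta^2.$$
Since $x_S\perp y_S$, we have $x_S^T\tilde\Delta y_S=n^{-1}\sum_i\psi_S(Z_i)$. This proves (4.2).

For (4.3) it suffices to bound $\max_S|u_S^T\tilde\Delta y_S|$, because $\|x_S\|\le1$. Let $\mathcal T=\{(u_S,y_S):S\in\mathcal S\}$. By Corollary 3.1, for each $k\ge0$ there is a $2^{-k}$-net $\mathcal T_k\subseteq\mathcal T$ with
$$\log|\mathcal T_k|\le E_k:=\min(\log L,\ C2^k\Gamma).$$
Expand the bilinear form along the chain of nearest net points, using
$$u^T\tilde\Delta w-u'^T\tilde\Delta w'=(u-u')^T\tilde\Delta w+u'^T\tilde\Delta(w-w').$$
Apply Lemma B.4 with $s_k=2E_k+k+z+3$ to the points of $\mathcal T_0$ and, for $k\ge1$, to the at most $e^{2E_k}$ links at level $k$. The total failure probability is at most $4\sum_{k\ge0}e^{-k-z-3}\le e^{-z}/2$. Outside this event,
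$$\max_S|u_S^T\tilde\Delta y_S|\le C\sum_{k\ge0}2^{-k}\Big(\sqrt{\frac{s_k}{n}}+\frac{s_k}{n}\Big).$$
The sample size condition gives $s_k\le(k+1)n$, and hence $s_k/n\le\sqrt{(k+1)s_k/n}$. Also, $s_k\le C2^k\{\min(\Gamma,\log L)+z\}$. Summing the series proves (4.3). ∎

### A.4. Proof of Lemma 5.1

Let $S_1,\dots,S_M$ be the given sets, let $\xi$ be standard Gaussian, and put $\tau^2=(\log M)/(16n)$. Under $\mathbb P_k$, let
$$Y=\tau\langle x_{S_k},\xi\rangle+\epsilon,\qquad\epsilon\sim N(0,1/2)\text{ independent of }\xi.$$
These laws satisfy Assumption 2.1. Their pairwise Kullback–Leibler divergences are $\tau^2\|x_{S_k}-x_{S_l}\|^2\le(\log M)/(4n)$.

Under $\mathbb P_k$ we have $\theta_S=\tau\langle x_S,x_{S_k}\rangle$. The contrast $\theta_{S_k}-\theta_{S_l}$ therefore differs by $\tau\|x_{S_k}-x_{S_l}\|^2$ between $\mathbb P_k$ and $\mathbb P_l$. Hence the parameters are at least $\tau\gamma^2/2$ apart in the maximum norm, and Lemma B.3 applies. ∎

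### A.5. Proof of Theorem 5.1

The terms involving $\log L$ require a packing that can be extracted from an arbitrary collection. The next lemma supplies one by weighting the elements of each set. Its conclusion is in the spirit of the link between cardinality and random weights in Barvinok and Samorodnitsky (2007). For a weight vector $w$, write $w(I)=\sum_{i\in I}w(i)$.

**Lemma A.6.** *If $\log L\ge8q$, there are $M\ge L^{1/4}$ sets $S_1,\dots,S_M\in\mathcal S$ and nonnegative vectors $w_k$ supported on $S_k$ such that*
$$w_k(S_k)\le\log L\quad\text{for all }k,\qquad w_l(S_l\setminus S_k)\ge\tfrac14\log L\quad\text{for all }k<l.$$

*Proof.* Draw $S$ uniformly from $\mathcal S$. Let $p_i=\mathbb P(i\in S\mid S\cap[i-1])$. Define $w_S(i)=\log(1/p_i)$ for $i\in S$, and $w_S(i)=0$ otherwise. The chain rule gives
$$w_S(S)+\nu_S=\log L,\qquad\nu_S:=\sum_{i\notin S}\log\frac1{1-p_i}\ge0.$$
Since $-(1-p)\log(1-p)\le p$, we have $\mathbb E\nu_S\le\mathbb E\sum_ip_i=\mathbb E|S|\le q$. Hence at least $L/2$ sets have $\nu_S\le2q$, and so $w_S(S)\ge\frac34\log L$. Call these sets good.

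Given $S\cap[i-1]$, the conditional mean of $e^{w_S(i)}$ is at most 2. Thus $\mathbb Ee^{w_S(S')}\le2^q$ for each fixed $S'\in\mathcal S$. By Markov's inequality, at most $2^q\sqrt L$ sets $S$ satisfy $w_S(S')\ge\frac12\log L$.

Repeatedly choose a remaining good set $S_k$, and delete all $S$ with $w_S(S_k)\ge\frac12\log L$. The deleted sets include $S_k$ itself. The process lasts for at least $2^{-q-1}\sqrt L\ge L^{1/4}$ steps. The vectors $w_k=w_{S_k}$ have the stated properties. ∎

Below, $\xi=(\xi_0,\dots,\xi_d)$ is standard Gaussian, $\epsilon\sim N(0,1/2)$ is independent of $\xi$, and $\tau^2=1/(48n)$. We regard $\alpha\in\mathbb R^d$ as a vector with zeroth coordinate 0, and $\alpha_I$ is obtained by setting its coordinates outside $I$ to zero.

When $\log L\ge8q$, define $\alpha^{(k)}_i=\tau\sqrt{w_k(i)}$. Then $\|\alpha^{(k)}\|\le1/6$. Since these vectors are nonnegative, $\|\alpha^{(k)}-\alpha^{(l)}\|^2\le2\tau^2\log L$.

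*Part (i).* The upper bound is (4.1) with $z=2$. For the lower bound take $X_i=\xi_i$ and $Y=\langle\alpha,\xi\rangle+\epsilon$. Then $\beta_S$ is the restriction of $\alpha$ to $S^+$, and the divergence between two such laws is $\|\alpha-\alpha'\|^2$.

First, fix a set $S\in\mathcal S$ of size $q$, and let $\alpha/\tau$ range over a binary code on $S$ from Lemma B.2. The separation is at least $\tau\sqrt q/2$. The divergence condition of Lemma B.3 holds because $q/48\le(q\log2)/32$. This gives the bound $c\sqrt{q/n}$, which suffices if $\log L<8q$.

If $\log L\ge8q$, use the vectors $\alpha^{(k)}$. For $k<l$, their restrictions to $S_l$ are at least $\tau\sqrt{\log L}/2$ apart. Also, $n$ times each divergence is at most $(\log L)/24\le(\log M)/4$. Lemma B.3 gives the bound $c\sqrt{(\log L)/n}$.

*Part (ii).* For $\|\alpha\|\le1/6$, consider the design
$$X_i=\tfrac65\xi_i\quad(i\ge1),\qquad X_0=\tfrac65(\xi_0+\langle\alpha,\xi\rangle).$$
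It is a variant of the equicorrelated design of Berk et al. (2013). Its eigenvalues lie in $[1,49/25]\subset[1,2]$. With $e_0$ the zeroth basis vector, its dual vectors are
$$x_S=\frac56\cdot\frac{e_0+\alpha_{S^c}}{1+\|\alpha_{S^c}\|^2}.$$

Let $I$ be a shattered set of size $V$, and take $\alpha=\mathbf 1_I/(6\sqrt V)$. At each index in $I\cap(S\triangle S')$, one of $x_S,x_{S'}$ vanishes and the other is at least $1/(8\sqrt V)$. By Lemma B.2, at least $2^{V/8}$ dual vectors are pairwise at least $1/16$ apart. Lemma 5.1 gives $\mathcal R_n\ge c\sqrt{V/n}$.

For the second bound, we let $X_0$ and $Y$ load on the same vector, as in the lower bounds of Ren et al. (2015) and Cai and Guo (2017). Under $\mathbb P_k$, use the design with $\alpha=\alpha^{(k)}$ and let $Y=\langle\alpha^{(k)},\xi\rangle+\epsilon$. Then
$$n\,\mathrm{KL}(\mathbb P_k,\mathbb P_l)=\tfrac32n\|\alpha^{(k)}-\alpha^{(l)}\|^2\le\tfrac1{16}\log L\le\tfrac14\log M,$$
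and under $\mathbb P_k$,
$$\theta_S=\frac56\cdot\frac{\|\alpha^{(k)}_{S^c}\|^2}{1+\|\alpha^{(k)}_{S^c}\|^2}.$$
For $k<l$, the effect $\theta_{S_k}$ is zero under $\mathbb P_k$. Under $\mathbb P_l$ it is at least $c\tau^2\log L$, by Lemma A.6. Lemma B.3 gives $\mathcal R_n\ge c(\log L)/n$.

*Part (iii).* Here $q/n\le\sqrt{V/n}$. The upper bound follows from (4.2), (4.3) and $\Gamma\le V\sqrt\kappa$. The lower bound follows from part (ii), because $\log L<8q$ implies $(\log L)/n\le8\sqrt{V/n}$. ∎

### A.6. Proof of Proposition 5.1

Consider two vertices in the same tree. If one is an ancestor of the other, no path contains the descendant without the ancestor. Otherwise, no path contains both. A shattered set therefore contains at most one vertex from each tree.

For any coefficient vector $w$, with $v$ ranging over the non-root vertices,
$$\operatorname{Var}\Big(\sum_iw_iX_i\Big)=\|w\|^2+\Lambda^2\sum_v\Big(w_v-\sum_{v'\text{ child of }v}w_{v'}\Big)^2+\Big(w_0-\Lambda\rho\sum_{\operatorname{depth}(v)=1}w_v\Big)^2.\tag{A.2}$$
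By the Cauchy–Schwarz inequality, the second term is at most $2(b+1)\Lambda^2\|w\|^2\le3b\Lambda^2\|w\|^2$, and the third is at most $(1+b\Lambda^2)\|w\|^2$. Hence the eigenvalues of $\Sigma$ lie between $1$ and $2+576T^2b\le578T^2b$.

Fix $S$. Let $f_v$ and $f'_v$ be the coordinates of $x_S$ along $\zeta_v$ and $\zeta'_v$. They vanish for $v\notin S^+$, since $x_S$ lies in the span of $\{a_i:i\in S^+\}$. The problem (2.2) is the same for every $S$ up to relabeling, so all the $x_S$ have the same length.

One solution of (2.2) has coordinate $1/3$ along $\zeta_0$, coordinate $2/3$ along $\zeta_0'$, and coordinate $\rho/3$ along each $\zeta_v$ with $v\in S$. Its squared norm is $2/3$. Therefore $\|x_S\|^2\le2/3$, and
$$f_0=1-f_0'\ge1-\sqrt{2/3}>1/6.$$
The shortest solution is unique, so it is invariant under permutations of the $V$ paths. Along each path we thus have $\sum_v(f'_v)^2\le1/V$, and hence $\sum_v|f'_v|\le\sqrt{T/V}=\rho T$. Summing the constraints (2.2) along the path down to $v\in S$ gives
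$$f_v\ge\rho f_0-\rho T/\Lambda\ge\rho/12.$$
It follows that
$$\|x_S-x_{S'}\|^2\ge\frac{|S\triangle S'|}{144\,VT}.$$

Let $h=\lceil T/2\rceil$. In each tree, keep one path through each of the $b^h$ vertices of depth $h$. Two such paths have a symmetric difference of size at least $2(T-h+1)\ge T$. Lemma B.2, with an alphabet of size $b^h$, gives at least $b^{hV/8}\ge b^{VT/16}$ sets with pairwise $|S\triangle S'|\ge VT/4$. Their dual vectors are at least $1/24$ apart. ∎

### A.7. Proof of Theorem 5.2

The upper bound follows from Theorem 4.1, the monotonicity of $\Gamma$, and the inequalities $q/n\le n^{-1/2}$ and $\min(\Gamma,\log L)\ge\log2$.

For the lower bound, we first find at least $e^{c\Gamma}$ sets whose dual vectors are pairwise at least $1/24$ apart. If $\kappa<34^2$, then $\Gamma\le34V$, and the shattered set construction of Section A.5, applied to the subsets of $[V]$, suffices.

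If $\kappa\ge34^2$, put $k=\sqrt\kappa/34$ and use Example 1 with
$$T=\lfloor\min(q/V,k)\rfloor\ge1,\qquad b=\lfloor2k^2/T^2\rfloor\ge2.$$
Then $VT\le q$ and $578T^2b\le\kappa$. There are two cases.

* If $k\le q/V$, then $VT\log b\ge cV\sqrt\kappa\ge c\Gamma$.
* If $k>q/V$, then $VT\ge q/2$ and $b\ge\max\{2,(kV/q)^2\}$. Hence $VT\log b\ge cq\log(1+34kV/q)=c\Gamma$.

In both cases, Proposition 5.1 supplies the required sets.

Keep $L$ of these sets if there are more than $L$, and all of them otherwise. The resulting collection is allowed in the supremum. Lemma 5.1 gives the bound $c\sqrt{\min(\Gamma,\log L)/n}$.

If $\log L<8$, this bound already dominates $(\log L)/n$ up to a constant. Otherwise, apply Theorem 5.1(ii) to a collection of $L$ singletons. ∎

### A.8. Proofs of Corollaries 6.1–6.3

*Corollary 6.1.* Here $V=q$, $\Gamma\asymp q\log\kappa$ and $\log L\asymp q\log(d/q)$. Theorem 4.1 gives the upper bound. Theorem 5.1(iii) gives the lower bound $c\{\sqrt{q/n}+q\log(d/q)/n\}$, which suffices if $\kappa<34^2$.

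If $\kappa\ge34^2$, use Example 1 with $V=q$, $T=1$ and $b=\lfloor\min(\kappa/578,d/q)\rfloor\ge2$. Let the remaining $d-qb$ covariates be independent standard normal variables. Since $\log b\ge c\log\min(\kappa,d/q)$, Proposition 5.1 and Lemma 5.1 give the first term of the rate. ∎

*Corollary 6.2.* Replace each mediator by its population residual on $X_1,\dots,X_t$. In any regression of $X_p$ that includes $X_1,\dots,X_t$ and an intercept, this changes neither the population coefficient nor the OLS coefficient of mediator $j$.

The transformed regressors have a block diagonal covariance matrix. They satisfy Assumption 2.1 for the collection of sets consisting of $[t]$ and at most $q$ mediators other than $j$. For this collection, $\Gamma\le(q+t)\log(1+\sqrt\kappa)$ and $\log L\le q\log p$. Theorem 4.1 therefore bounds all the errors $\hat\theta_S-\theta_S$ at the stated rate. The same bound holds for every average of them, including one with data-dependent weights.

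Finally, $|\theta_S|\le1$. The effect of $X_t$ on $X_j$ is bounded, and its OLS error is $O_{\mathbb P}(n^{-1/2})$ by the argument for (4.1) applied to one regression. Expanding the product completes the proof. ∎

*Corollary 6.3.* The upper bound in (i) follows from Corollary 3.1, the bound $N\le L$ and Dudley's inequality, since $\int_0^1\varepsilon^{-1/2}\,d\varepsilon<\infty$. For the lower bound, use the forest collection of Section A.7, with the vectors $a_i$ as columns. Its dual vectors have a common length of at most 1, so the $u_S$ are also at least $1/24$ apart. Sudakov's inequality gives the claim. Both inequalities are stated in Lemma B.5.

For (ii), fix $j$ and apply (i) with $a_j$ in the role of $a_0$ and the collection $\{S\setminus\{j\}:j\in S\in\mathcal S\}$. This collection has VC dimension at most $V$ and sets of size at most $q$. If it has fewer than two members, the bound is immediate. The maximum for coefficient $j$ is thus a 1-Lipschitz function of $g$ with mean at most $C\sqrt\Gamma$. By Gaussian concentration, maximizing over $j$ adds at most $\sqrt{2\log d}$ to the mean. ∎

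## Appendix B. Technical Tools

**Lemma B.1** (Sauer, 1972; Haussler and Welzl, 1987; Blumer et al., 1989). *Let $\mathcal A$ be a class of subsets of $[d]$ with VC dimension at most $v$, where $v\ge1$.*

*(i) For $k\ge v$, the class has at most $(ek/v)^v$ traces on any set of at most $k$ points.*

*(ii) For every probability measure $\mu$ and $0<\delta\le1/2$, some set of at most $Cv\delta^{-1}\log(1/\delta)$ points meets every $A\in\mathcal A$ with $\mu(A)>\delta$.*

**Lemma B.2** (Gilbert–Varshamov). *Over an alphabet of size $k\ge2$, there are at least $k^{m/8}$ words of length $m$ at pairwise Hamming distance at least $m/4$.*

*Proof.* By the Chernoff bound, a ball of radius $m/4$ contains a fraction at most $e^{-mD}$ of all words. Here $D$ is the Kullback–Leibler divergence between the Bernoulli laws with means $3/4$ and $1/k$. For $k=2$ we have $D>0.13$, and for $k\ge3$ we have $D\ge\frac34\log k-0.57$. In both cases $D\ge\frac18\log k$. Choose the words greedily. ∎

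**Lemma B.3** (Reduction to testing; see Tsybakov, 2009, Chapter 2). *Suppose that $M\ge2$ laws in the model satisfy $n\,\mathrm{KL}(\mathbb P_k,\mathbb P_l)\le\frac14\log M$ for all $k,l$, and that their parameters are pairwise at least $D$ apart in the metric that defines the loss. Then the minimax risk is at least $D/2$.*

*Proof.* A smaller risk would give a test of the $M$ hypotheses with all error probabilities at most $1/5$. For $M\ge4$, Fano's inequality forces an error probability of at least $1/4$. For $M\le3$, so do the two-point bound and Pinsker's inequality. ∎

**Lemma B.4** (Hoeffding and Bernstein; Vershynin, 2018, Sections 2.6–2.8). *In the notation of Section A.3, for fixed vectors $v,w$ and $s>0$, each of the bounds*
$$|\langle v,\bar\xi\rangle|\le C\|v\|\sqrt{s/n},\qquad|v^T\tilde\Delta w|\le C\|v\|\|w\|\big(\sqrt{s/n}+s/n\big)$$
*holds with probability at least $1-2e^{-s}$.*

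**Lemma B.5** (Sudakov and Dudley; Vershynin, 2018, Chapters 7–8). *For a finite set $\mathcal T$ of unit vectors and a standard Gaussian vector $g$,*
$$c\sup_{\varepsilon>0}\varepsilon\sqrt{\log N(\mathcal T,\varepsilon)}\ \le\ \mathbb E\max_{u\in\mathcal T}|\langle u,g\rangle|\ \le\ C+C\int_0^1\sqrt{\log N(\mathcal T,\varepsilon)}\,d\varepsilon.$$
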